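# What Is Momentum Worth When Rows Share a Gain? A Value-Dimension Law for Online Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A delta-rule memory corrects all of its $m$ rows with one scalar gain, whereas momentum gives every row its own buffer. We ask whether the value dimension $m$ decides if well-chosen gains can replace momentum, and show that it does. Take Gaussian keys in $\mathbb R^d$ with condition number $\kappa$, one update per token, and a query at a random time. The best gain rule has worst-case learning time $d\min\{\kappa,\sqrt{m\kappa}\}$, up to logarithmic factors. Accelerated momentum needs only $O(d\sqrt\kappa)$ for every $m$. Gains therefore reach the accelerated rate for scalar values, lose a factor $\sqrt m$ for vector values, and cannot accelerate once $m\ge\kappa$. The lower bound covers every causal rule with real gains, including negative and unbounded ones. The upper bound uses an online gate with gains in $[0,2)$, computed in polynomial time. For $1\ll m\ll\kappa$, again up to logarithms, the best gain rule lies strictly between accelerated and heavy-ball momentum. The random query is essential: if its time is announced, gains alone solve our hard instance in time logarithmic in $\kappa$.

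## 1 Introduction

A fast-weight memory $W\in\mathbb R^{m\times d}$ answers a key $k$ with $Wk$. DeltaNet (Yang et al., 2024) stores a pair $(k,v)$ by the delta rule

$$W^+=W+\theta\,(v-Wk)k^\top/|k|^2. \tag{1}$$

Titans (Behrouz et al., 2025) strengthens this update with momentum, while Grazzi et al. (2025) let the gain $\theta$ range up to two.

Anonymous (2026) compares these two designs by their retrieval error at a random query time. On nearly collinear keys, a reflect–project schedule beats a fixed momentum flow. With one update per token, however, tuned momentum beats the best constant gain in experiments. That work has no theory for the per-token setting and does not test tuned gain schedules.

Its analysis follows a single row, because a prescribed rule treats the rows independently. Once gains may respond to the data, the rows compete: a gain that suits one row may harm another. This suggests the following question.

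*Does the number of rows decide whether gains can replace momentum?*

The benchmarks do not depend on $m$. On Gaussian keys with condition number $\kappa$, a constant gain learns in order $d\kappa$ tokens, and accelerated momentum in order $d\sqrt\kappa$ (Jain et al., 2018). Over-relaxation is known to accelerate specially structured problems, such as alternation between two subspaces (Fält & Giselsson, 2017). Recent lower bounds for step sizes treat predetermined schedules with exact gradients (Ma & Chen, 2026; Jeong & Hong, 2026). These results do not determine what a gain chosen after seeing each pair can achieve.

Our main result determines this up to logarithms, jointly in $d$, $m$ and $\kappa$ (Section 3). The table gives worst-case learning times, and its two middle rows are the main contribution.

| Rule | Learning time |
|---|---|
| Heavy ball, or nonnegative gains bounded away from two | $\Omega(d\kappa)$ |
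| Best gains computed from keys alone | $\widetilde\Theta(d\min\{\kappa,\sqrt{d\kappa}\})$ |
| Best gains computed from keys and values | $\widetilde\Theta(d\min\{\kappa,\sqrt{m\kappa}\})$ |
| Accelerated momentum | $O(d\sqrt\kappa)$ |

Section 4 orders the rules on one instance. Section 5 varies the gain range, the query time and the input to the gate. Appendices A–D contain the proofs, and Appendix E discusses earlier work and the ideas we borrow.

## 2 Preliminaries

Matrix norms and inner products are Frobenius. We write $\hat k=k/|k|$ and $P_k=\hat k\hat k^\top$. The letters $c,C$ denote positive absolute constants. Throughout, $d\ge64$ and $1\le m\le d$.

### 2.1 Key model and retrieval risk

The keys $k_1,k_2,\dots$ are independent $N(0,\Sigma)$ vectors, with $\operatorname{tr}\Sigma=1$ and $\Sigma\succeq\mu I$. The condition number $\kappa=1/(d\mu)\ge1$ compares the mean eigenvalue with $\mu$. Values are $v_t=W_\star k_t$, and the error is $E_t=W_t-W_\star$, with $E_0\neq0$.

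The query arrives at an independent time $Q$ with $\Pr(Q=t)=N^{-1}(1-1/N)^t$, where $t\ge0$ and $N\ge2$. Define

$$e_t=\frac{\mathbb E\|E_t\|^2}{\|E_0\|^2},\qquad R_N=\mathbb E\,e_Q,\qquad L=\sum_{t\ge0}e_t .$$

We call $R_N$ the *retrieval risk* and $L$ the *learning time*. They satisfy $R_N\le L/N$ and $NR_N\to L$ as $N\to\infty$.

**Definition 2.1 (Two-scale instance).** Let $q=\lfloor d/2\rfloor$, $p=d-q$ and $h=(1-q\mu)/p$. Take $\Sigma=\operatorname{diag}(hI_p,\mu I_q)$, and call the two blocks *strong* and *weak*. The first $\min\{m,q\}$ rows of $E_0$ are orthonormal weak vectors. Any other rows are zero.

### 2.2 Memory updates

**Definition 2.2 (Gain rules).** A gain rule applies (1), so that $E_t=E_{t-1}(I-\theta_tP_{k_t})$. The gain $\theta_t\in\mathbb R$ is any measurable function of $\Sigma$, $W_0$, the pairs up to and including $(k_t,v_t)$, and independent randomness. The rule is *key-only* if it ignores $W_0$ and the values.

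**Definition 2.3 (Momentum rules).** *Heavy ball*, with $\eta\in[0,1)$, $\theta>0$ and $S_0=0$, is

$$S^+=\eta S+\theta(v-Wk)k^\top,\qquad W^+=W+S^+.$$

*Accelerated momentum* starts from $U_0=W_0$. With $\tau=\sqrt{\mu/(3(d+2))}$ and $Y=(W+\tau U)/(1+\tau)$, it sets

$$W^+=Y+\tfrac13(v-Yk)k^\top,\qquad U^+=(1-\tau)U+\tau Y+\tfrac{\tau}{\mu}(v-Yk)k^\top .$$

The second rule is that of Jain et al. (2018), with different constants and no averaging.

## 3 Retrieval risk of the best gain rule

Put
$$T=d\min\{\kappa,\sqrt{m\kappa}\}.$$

**A lower bound for all real gains.**

**Theorem 3.1 (Lower bound).** *On the two-scale instance, every gain rule satisfies*
$$L\ge cT,\qquad R_N\ge c\min\{1,T/N\}.$$
*This holds even if the rule is told $W_\star$.*

*Mechanism.* An update moves the memory along the residual $Ek\in\mathbb R^m$, and the gain chooses only its length and sign. The strong part of that residual is independent of the direction needed to correct the weak error. Their typical cosine is $1/\sqrt m$. The weak part is well aligned but small, so exploiting it takes large gains. Large gains inflate the volume spanned by a few error rows, and one update can deflate that volume only slightly on average. They must therefore be rare.

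**A gate that meets the bound.** Let
$$D=md,\quad \sigma=\tfrac2\pi\sqrt\mu,\quad \Lambda=2\sqrt{\log(16\sqrt D/\sigma)},\quad \delta=\frac1{24\sqrt D},\quad n=\Big\lceil\frac{8\Lambda\sqrt D}\sigma\Big\rceil .$$

**Construction 3.1 (Probe gate).** Fix $X\in\mathbb R^{m\times d}$ with $\|X\|=1$. A *program* is a list of instructions acting on a probe $Z\in\mathbb R^{m\times d}$, which starts with independent standard Gaussian entries. There are two instructions.

- *Shift* replaces $Z$ by $Z-\delta X$ and reads no token.
- *Test$(S)$*, for a nonzero matrix $S$, reads the next key $k$. It sets $u=S\hat k/|S\hat k|$ and lets $\beta$ be $u^\top Z\hat k/\Lambda$ clipped to $[-1,1]$. With probability $(1-\beta)/2$ it *selects* the key and replaces $Z$ by $Z(I-2P_k)$.

The gate uses gain zero on the first $d$ pairs, which determine $W_\star$ almost surely. It then works in epochs of $n$ tokens, as long as $E\ne0$. Each epoch proceeds as follows.

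1. Set $X=E/\|E\|$ and compute a program with at most $n$ tests by Lemma C.1.
2. Draw $s$ uniformly from $[-s_0,s_0]$, where $s_0=\frac12\log(16n-1)$.
3. Run the program. Use gain $1-\tanh s$ on selected keys and gain zero on all others.

**Theorem 3.2 (Upper bound).** *For every admissible $\Sigma$ and every $E_0$, the probe gate uses gains in $[0,2)$ and satisfies*
$$L\le C\,d\sqrt{m\kappa}\,\log^{5/2}(d\kappa).$$
*Computing a program takes $\operatorname{poly}(d,\kappa)$ arithmetic operations and random samples. Running it takes $O(md)$ operations per token.*

*Mechanism.* The program chooses reflections that steer the probe toward $X$. While those reflections leave $X$ nearly fixed, one more instruction can raise the expected inner product of the reflected probe with $X$. This inner product cannot exceed $\sqrt{md}$, so the reflections must eventually move $X$. The random gain converts that movement into a loss of norm.

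**The minimax risk.** Write $R_N^\star=\sup_\Sigma\inf_{\text{gain rules}}\sup_{E_0}R_N$.

**Corollary 3.3 (Value-dimension law).**
$$c\min\{1,T/N\}\le R_N^\star\le\min\{1,\;CT\log^{5/2}(d\kappa)/N\}.$$

## 4 Retrieval risk ordering against momentum

The next two estimates are versions of known results (Jain et al., 2018; Kidambi et al., 2018; Velikanov et al., 2023). We prove them in the form needed here.

**Proposition 4.1 (Momentum benchmarks).** *(i) Accelerated momentum has $L\le6d\sqrt\kappa$ for every admissible $\Sigma$, every $m$ and every $E_0$. (ii) On the two-scale instance, every heavy-ball rule has $L\ge d\kappa/8$.*

Combining this with Theorems 3.1 and 3.2 gives the ordering.

**Theorem 4.2 (Strict ordering).** *If $C\le m\le\kappa/(C\log^5(d\kappa))$, then on the two-scale instance*
$$L(\text{accelerated momentum})<\inf_{\text{gain rules}}L<\inf_{\eta,\theta}L(\text{heavy ball}).$$
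*The first gap is a factor of at least $c\sqrt m$. The second is a factor of at least $c\sqrt{\kappa/m}\,/\log^{5/2}(d\kappa)$.*

## 5 Factors governing the comparison

**Gain range.** By Section 3, gains outside $[0,2]$ improve the minimax risk by at most logarithmic factors. The endpoint two cannot be lowered.

**Proposition 5.1.** *On the two-scale instance, a rule with gains in $[0,\bar\theta]$, where $\bar\theta<2$, has $L\ge c(2-\bar\theta)d\kappa$.*

**Query time.** A random query charges a rule for its temporary errors. An announced query does not, and the dependence on $\kappa$ then becomes logarithmic.

**Proposition 5.2.** *For the two-scale covariance and $\varepsilon\in(0,1)$, a key-only rule has $e_t\le\varepsilon$ for every $E_0$ at a prescribed time $t\le Cd^2\log(2\kappa)\log(2/\varepsilon)$.*

**Input to the gate.** A gate that cannot see the values must serve all possible rows at once.

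**Proposition 5.3.** *For key-only rules and every $m$, Corollary 3.3 holds with $T=d\min\{\kappa,\sqrt{d\kappa}\}$ and logarithmic exponent $7/2$.*

**Number of gains.** Suppose the rows form $g$ equal groups with separate gains. Then Corollary 3.3 holds with $m/g$ in place of $m$. For the upper bound, treat each group separately. For the lower bound, place the whole error in one group.

## 6 Limitations

We assume independent Gaussian keys of known covariance, a noiseless target, and the reconstruction error $\|E\|^2$. Markov access and queries weighted toward stored keys are not covered. The bounds differ by logarithmic factors, and the lower bound is a worst case over covariances. We do not claim that accelerated momentum is optimal among momentum rules.

The probe gate shows what the update (1) can achieve, and is not proposed as a practical solver. Its controller reconstructs $W_\star$ and stores a long program. The key-only version needs no access to values, but has the larger learning time of Proposition 5.3.

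## 7 Conclusion

Whether gains can replace momentum depends on how many rows share each gain. For one row they reach the accelerated rate up to logarithms. For $m$ rows they lose a factor $\min\{\sqrt m,\sqrt\kappa\}$ in the worst case. At a random query time, no enlargement of the gain range removes this loss.

## References

Altschuler, J. M. and Parrilo, P. A. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

Anonymous. When does momentum help online associative memory? A random-query risk analysis. Under review, 2026.

Behrouz, A., Zhong, P., and Mirrokni, V. Titans: Learning to memorize at test time. *NeurIPS*, 2025.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

Fält, M. and Giselsson, P. Optimal convergence rates for generalized alternating projections. *IEEE CDC*, 2017.

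Grazzi, R., Siems, J., Zela, A., Franke, J., Hutter, F., and Pontil, M. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.

Hassibi, B., Sayed, A. H., and Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 1996.

Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P., and Sidford, A. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

Jeong, Y. and Hong, Y. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

Kidambi, R., Netrapalli, P., Jain, P., and Kakade, S. M. On the insufficiency of existing momentum schemes for stochastic optimization. *ITA*, 2018.

Liu, J. and Wright, S. J. An accelerated randomized Kaczmarz algorithm. *Math. Comp.*, 2016.

Ma, J. and Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

Oymak, S. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Processing Letters*, 2021.

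Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

Tsai, C.-E., Fatkhullin, I., Zhang, L., and He, N. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

Velikanov, M., Kuznedelev, D., and Yarotsky, D. A view of mini-batch SGD via generating functions: Conditions of convergence, phase transitions, benefit from negative momenta. *ICLR*, 2023.

Yang, S., Wang, B., Zhang, Y., Shen, Y., and Kim, Y. Parallelizing linear Transformers with the delta rule over sequence length. *NeurIPS*, 2024.

Young, D. Iterative methods for solving partial difference equations of elliptic type. *Trans. AMS*, 1954.

## A Auxiliary results

We use three standard Gaussian facts. For $\xi\sim N(0,I)$, any matrix $M$, and $j\ge9$,
$$(\mathbb E|M\xi|^8)^{1/8}\le C\|M\|,\qquad \mathbb E(\chi_j^2)^{-4}\le Cj^{-4}. \tag{2}$$
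For symmetric $M$,
$$\mathbb E[(k^\top Mk)kk^\top]=\operatorname{tr}(M\Sigma)\Sigma+2\Sigma M\Sigma. \tag{3}$$
The right side of (3) is at most $3\Sigma$ for $M=I$, and equals $(d+2)\Sigma$ for $M=\Sigma^{-1}$.

On the two-scale instance, $1/d\le h\le2/d$ and $ph\ge1/2$. The strong part of a key has squared norm $h\chi^2_p$. Hence (2) and Cauchy–Schwarz give, on this instance,
$$\mathbb E|M\hat k|^2\le C\operatorname{tr}(M\Sigma M^\top). \tag{4}$$

**Lemma A.1.** *For every admissible $\Sigma$ and every $S\in\mathbb R^{m\times d}$, $\mathbb E|S\hat k|\ge\sigma\|S\|$.*

*Proof.* For a vector $w$, put $a^2=w^\top\Sigma w$. Two applications of Cauchy–Schwarz, with $\mathbb E|k|^2=1$, give
$$\tfrac2\pi a^2=(\mathbb E|w^\top k|)^2\le\mathbb E|w^\top\hat k|\;\mathbb E(|w^\top k||k|)\le a\,\mathbb E|w^\top\hat k|.$$
Thus $\mathbb E|w^\top\hat k|\ge\sigma|w|$. Apply this to each row $s_i$ of $S$, and use Jensen's inequality for the norm of the vector $(|s_i^\top\hat k|)_i$. ∎

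## B Proofs for the lower bound

Zero rows remain zero and $q\ge m/3$, so we may assume $m\le q$. Put $\vartheta_t=\theta_t/|k_t|^2$, so that $E_t=E_{t-1}(I-\vartheta_tk_tk_t^\top)$. Write $\mathbb E_{t-1}$ for expectation given the history before $k_t$.

### B.1 A budget for large gains

Fix nine rows, and let $Y_t$ consist of those rows of $E_t\Sigma^{1/2}$. Write $k_t=\Sigma^{1/2}\xi_t$ and $\zeta_t=\Sigma\xi_t$. Then
$$Y_t=Y_{t-1}(I-\vartheta_t\xi_t\zeta_t^\top).$$
Let $\parallel$ and $\perp$ denote components in and orthogonal to the row space of $Y_{t-1}$. Define
$$\Delta_t=\det(Y_tY_t^\top),\qquad \gamma_t=|\xi_t^\parallel|^2|\zeta_t^\perp|^2,\qquad x_t=|\vartheta_t|\sqrt{\gamma_t}.$$

**Lemma B.1 (Volume budget).** *Almost surely $\Delta_t>0$ and $\mathbb E_{t-1}\gamma_t^{-2}\le Cd^2$. If $\mathbb E\|E_\ell\|^2<\infty$, then*
$$\sum_{t=1}^\ell\mathbb E\min\{1,x_t^2\}\le C\ell/d+3\,\mathbb E\log(\Delta_\ell/\Delta_0).$$

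*Proof. Step 1: moments.* Suppose $\Delta_{t-1}>0$, and condition on the past. Then $|\xi^\parallel|^2$ is $\chi_9^2$. The strong block contains a subspace of dimension $p-9$ orthogonal to the nine rows. Projecting onto it shows that $|\zeta^\perp|^2\ge h^2\chi^2_{p-9}$. Also $(\mathbb E_{t-1}|\zeta^\parallel|^4)^{1/4}\le Ch$. Set $\omega=|\zeta^\parallel|/|\zeta^\perp|$. By (2) and Cauchy–Schwarz,
$$\mathbb E_{t-1}\gamma^{-2}\le C(h^2d)^{-2}\le Cd^2,\qquad \mathbb E_{t-1}\omega^2\le C/d.$$

*Step 2: one update.* The ratio $\Delta_t/\Delta_{t-1}$ does not depend on the basis of the row space. Choose an orthonormal basis with first vector $a=\xi^\parallel/|\xi^\parallel|$. Only this vector changes, and it becomes $a-\vartheta|\xi^\parallel|\zeta$. The ratio is its squared distance from the span of the other eight:
$$\Delta_t/\Delta_{t-1}=(1-z)^2+x^2,\qquad z=\vartheta|\xi^\parallel|\langle a,\zeta\rangle,\qquad |z|\le\omega x.$$
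By Cauchy–Schwarz,
$$1\le(|1-z|+\omega x)^2\le\big((1-z)^2+x^2/2\big)(1+2\omega^2).$$
Therefore
$$\frac{\Delta_t}{\Delta_{t-1}}\ge\frac1{1+2\omega^2}+\frac{x^2}2\ge\frac{1+x^2/2}{1+2\omega^2}>0 .$$
This proves positivity by induction. It also gives $\log(\Delta_t/\Delta_{t-1})\ge\frac13\min\{1,x_t^2\}-2\omega_t^2$. Sum over $t$ and take expectations. ∎

### B.2 Proof of Theorem 3.1

Let $\ell$ be the first index with $e_\ell\le1/4$, and put $A=\sum_{t<\ell}e_t$. Both are deterministic. We show that $A\ge cT$. We may assume $A<\infty$, and then $\ell\le4A$. All sums below run over $1\le t\le\ell$.

*Step 1: total movement.* Let $b_t=\|E_t-E_{t-1}\|=|\theta_t||E_{t-1}\hat k_t|$. Then
$$\|E_t\|^2-\|E_{t-1}\|^2=b_t^2-2\theta_t|E_{t-1}\hat k_t|^2\ge\tfrac12b_t^2-2|E_{t-1}\hat k_t|^2.$$
The left sides have a negative expected sum. By (4) and $\Sigma\preceq(2/d)I$,
$$\sum\mathbb Eb_t^2\le CmA/d. \tag{5}$$

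*Step 2: required progress.* Define
$$\Pi_t=\langle E_{t-1}-E_t,E_0\rangle=\vartheta_t\langle E_{t-1}k_t,E_0k_t\rangle.$$
Since $\|E_0\|^2=m$ and $\mathbb E\langle E_\ell,E_0\rangle\le m\sqrt{e_\ell}\le m/2$,
$$\sum\mathbb E|\Pi_t|\ge m/2. \tag{6}$$
We have $|\Pi_t|\le b_t|E_0\hat k_t|$, and $\mathbb E|E_0\hat k|^2\le Cm\mu$ by (4). With (5), Cauchy–Schwarz gives $m/2\le CmA\sqrt{\mu/d}$. Hence
$$A\ge c\,d\sqrt\kappa. \tag{7}$$
This proves $A\ge cT$ when $m<9$. Assume now that $m\ge9$, and set $B=A+d\log(2\kappa)$. By (7), $B\le CA$.

*Step 3: the budget.* Apply Lemma B.1 to the nine rows with the smallest expected squared norms at time $\ell$. These expectations sum to at most $9/4$. We have $\Delta_0=\mu^9$ and $\Delta_\ell\le(\|Y_\ell\|^2/9)^9$. Jensen's inequality gives
$$\mathbb E\log(\Delta_\ell/\Delta_0)\le9\log\frac h{4\mu}\le9\log(2\kappa).$$
Consequently,
$$\sum\mathbb E\min\{1,x_t^2\}\le CB/d. \tag{8}$$

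*Step 4: updates with $x_t>1$.* Let $F_t$ be the squared norm of the weak part of $\xi_t$ divided by that of its strong part. Then $|E_0\hat k_t|^2\le\mu dF_t$. As a ratio of independent $\chi_q^2$ and $\chi_p^2$ variables, $F_t$ satisfies
$$\mathbb EF_t=\frac q{p-2}\le2,\qquad \operatorname{Var}F_t=\frac{2q(p+q-2)}{(p-2)^2(p-4)}\le\frac Cd.$$
Use $F_t\le3+(F_t-\mathbb EF_t)^2$ and (8) to obtain
$$\sum\mathbb E\big[|E_0\hat k_t|^2\mathbf 1_{x_t>1}\big]\le\mu d\sum\big(3\Pr(x_t>1)+C/d\big)\le C\mu B.$$
Together with (5) and $|\Pi_t|\le b_t|E_0\hat k_t|$, this yields
$$\sum\mathbb E\big[|\Pi_t|\mathbf 1_{x_t>1}\big]\le CB\sqrt{m\mu/d}. \tag{9}$$

*Step 5: updates with $x_t\le1$.* Split $E_{t-1}k_t=y_{\rm s}+y_{\rm w}$ according to the strong and weak parts of $k_t$. Put $g_t=\langle y_{\rm s}/|y_{\rm s}|,E_0k_t\rangle$, using a fixed unit vector if $y_{\rm s}=0$.

The vector $E_0k_t\sim N(0,\mu I_m)$ depends only on the weak part of the key. Given the past and the strong part, $g_t$ is therefore $N(0,\mu)$. It follows from (2) that $\mathbb E[g_t^2/|k_t|^2]\le C\mu$.

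Since $|y_{\rm s}|\le|E_{t-1}k_t|+|y_{\rm w}|$ and $|g_t|\le|E_0k_t|$,
$$|\Pi_t|\le\frac{b_t|g_t|}{|k_t|}+2x_t\frac{|y_{\rm w}||E_0k_t|}{\sqrt{\gamma_t}}. \tag{10}$$
By (5), the first terms have expected sum at most $CA\sqrt{m\mu/d}$. For the second terms, apply Hölder's inequality with exponents $4,4,2$, then (2) and Lemma B.1:
$$\mathbb E_{t-1}\frac{|y_{\rm w}|^2|E_0k_t|^2}{\gamma_t}\le C\,\mu\|E_{t-1}\|^2\cdot\mu m\cdot d.$$
The expected sum of these bounds is $C\mu^2m^2dA$. By Cauchy–Schwarz and (8), the second terms of (10), restricted to $x_t\le1$, have expected sum at most $C\mu mB$.

*Step 6: conclusion.* Combining (6), (9) and Step 5,
$$m/2\le CB\big(\sqrt{m\mu/d}+\mu m\big).$$
Thus $B\ge c\min\{\sqrt{md/\mu},1/\mu\}=cT$, and $L\ge A\ge cT$.

For $0\le t<\lceil N/2\rceil$ we have $\Pr(Q=t)\ge1/(2N)$. Either all these indices precede $\ell$, or they include every index before $\ell$. Hence $R_N\ge\min\{N/8,A\}/(2N)$. ∎

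## C Proofs for the upper bound

### C.1 Moving the error by reflections

For a run of a program, let $\Gamma$ be the product of the reflections $I-2P_k$ at the selected keys, from left to right in order of arrival.

**Lemma C.1 (A short program moves $X$).** *For every $X$ with $\|X\|=1$, a randomized procedure using $\operatorname{poly}(D,1/\sigma)$ operations returns a program with at most $n$ tests. With probability at least $1/2$, this program satisfies $\mathbb E\|X\Gamma-X\|^2\ge1/2$.*

*Proof.* For a program started from a probe value $z$, define
$$G(z)=\mathbb E[X\Gamma^\top],\qquad V(z)=\langle z,G(z)\rangle=\mathbb E\langle z\Gamma,X\rangle.$$
For a standard Gaussian $Z$, put
$$J=\mathbb EV(Z),\qquad S_\star=\mathbb E[ZV(Z)],\qquad a=\mathbb E\langle G(Z),X\rangle.$$
Since $\|G\|\le1$, we have $J\le\|V(Z)\|_{L^2}\le\sqrt D$. Also $\mathbb E\|X\Gamma-X\|^2=2-2a$, so the goal is $a\le3/4$. The empty program has $J=0$. We increase $J$ by placing new instructions at the front.

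*Step 1: prepending a test.* Suppose $\|S\|\ge1/4$ and $\|S-S_\star\|\le\sigma/16$. Prepending test$(S)$ replaces $V(z)$ by
$$\mathbb E_k\Big[\tfrac{1+\beta}2V(z)+\tfrac{1-\beta}2V\big(z(I-2P_k)\big)\Big].$$
For fixed $k$, the reflection preserves the law of $Z$ and reverses the sign of $\beta$. Hence $J$ increases by $\mathbb E[\beta V(Z)]$.

Given $k$, the variable $y=u^\top Z\hat k$ is standard Gaussian, and $\mathbb E_Z[yV(Z)]=u^\top S_\star\hat k$. The clipping error satisfies
$$\mathbb E(y-\Lambda\beta)^2=\mathbb E(|y|-\Lambda)_+^2\le e^{-\Lambda^2/2}.$$
By Cauchy–Schwarz and Lemma A.1,
$$\Lambda\,\mathbb E[\beta V]\ge\mathbb E|S\hat k|-\|S-S_\star\|-\sqrt De^{-\Lambda^2/4}\ge\frac\sigma4-\frac\sigma{16}-\frac\sigma{16}.$$
The test therefore increases $J$ by at least $\sigma/(8\Lambda)$.

*Step 2: prepending a shift.* Suppose $a-\langle S_\star,X\rangle\ge1/4$. The density of $Z-\delta X$ relative to that of $Z$ is $\varphi(z)=\exp(-\delta\langle z,X\rangle-\delta^2/2)$. The new value of $J$ is
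$$J'=\mathbb E\langle Z,G(Z-\delta X)\rangle=\mathbb E\big[\varphi(Z)\big(V(Z)+\delta\langle X,G(Z)\rangle\big)\big].$$
Gaussian integration gives
$$\|\varphi-1+\delta\langle Z,X\rangle\|_{L^2}^2=e^{\delta^2}-1-\delta^2\le\delta^4,\qquad \|\varphi-1\|_{L^2}\le2\delta.$$
Therefore
$$J'-J\ge\delta\big(a-\langle S_\star,X\rangle\big)-(\sqrt D+2)\delta^2\ge\delta/4-3\sqrt D\,\delta^2=\delta/8.$$

*Step 3: the procedure.* In each round, compute estimates $S$ and $\tilde a$ with $\|S-S_\star\|\le\sigma/16$ and $|\tilde a-a|\le1/16$. Then take the first applicable action.

- If $\tilde a\le11/16$, stop. Then $a\le3/4$.
- If $\|S\|\ge1/4$, prepend test$(S)$. Step 1 applies.
- Otherwise prepend a shift. Here $a\ge10/16$ and $\|S_\star\|\le5/16$, so Step 2 applies.

Since $J\le\sqrt D$, the procedure stops after at most $n$ tests and $192D$ shifts.

*Step 4: estimation.* The quantities $S_\star$ and $a$ are the means of $Z\langle Z\Gamma,X\rangle$ and $\langle X\Gamma,X\rangle$ over simulated runs, where $Z$ is the initial probe. Their second moments are at most $3D^2$ and $1$. By Chebyshev's inequality, $C(n+D)D^2/\sigma^2$ fresh runs per round make all estimates accurate with probability at least $1/2$. If either instruction limit would be exceeded, return the empty program. ∎

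### C.2 From movement to contraction

**Lemma C.2.** *Let $\|X\|=1$, and let $P_1,\dots,P_j$ be orthogonal projections with $j\le n$. Put*
$$F(\lambda)=X\prod_{i=1}^j\big(I-(1-\lambda)P_i\big).$$
*For $s$ uniform on $[-s_0,s_0]$,*
$$\|F(-1)-X\|\le\tfrac14+\log(16n)\sqrt{1-\mathbb E_s\|F(\tanh s)\|^2}.$$

*Proof.* For complex $|\lambda|\le1$, each factor $(I-P_i)+\lambda P_i$ is a contraction. Thus $\|F\|\le1$ and $\|F'\|\le n$ on the closed unit disc.

Fix a real $\lambda\in(-1,1)$. The function $z\mapsto F\big((z+\lambda)/(1+\lambda z)\big)$ is holomorphic and bounded by one on the disc. Its first two Taylor coefficients are $F(\lambda)$ and $(1-\lambda^2)F'(\lambda)$. Parseval's identity gives the Schwarz–Pick-type estimate
$$(1-\lambda^2)\|F'(\lambda)\|\le\sqrt{1-\|F(\lambda)\|^2}.$$

Now integrate $F'$ over $[-1,1]$, using $F(1)=X$. Since $\tanh s_0=1-1/(8n)$, the two end intervals contribute at most $1/4$. Substituting $\lambda=\tanh s$ bounds the remaining part by
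$$\int_{-s_0}^{s_0}\sqrt{1-\|F(\tanh s)\|^2}\,ds.$$
Jensen's inequality and $2s_0\le\log(16n)$ finish the proof. ∎

### C.3 Proofs of Theorem 3.2 and Corollary 3.3

Condition on the start of an epoch. The selected keys do not depend on $s$. Apply Lemma C.2 to their projections. Then $F(-1)=X\Gamma$, and the error after the epoch is $\|E\|F(\tanh s)$.

If the program satisfies the bound of Lemma C.1, taking $L^2$ norms over its run gives
$$1-\mathbb E\|F(\tanh s)\|^2\ge\frac{(2^{-1/2}-1/4)^2}{\log^2(16n)}\ge\frac1{5\log^2(16n)}.$$
Gains in $[0,2]$ never increase the error, whichever program is returned. Each epoch therefore multiplies the expected squared error by at most
$$1-\frac1{10\log^2(16n)}. \tag{11}$$
Thus $L\le d+10n\log^2(16n)$. Since $n\le Cd\sqrt{m\kappa\log(d\kappa)}$, this is the bound of Theorem 3.2. Consecutive shifts can be merged, which gives the cost per token.

For the corollary, Lemma A.1 shows that the constant gain one has $e_{t+1}\le(1-\sigma^2)e_t$, and so $L\le Cd\kappa$. Use the better of this rule and the probe gate, together with $R_N\le\min\{1,L/N\}$. Theorem 3.1 supplies the lower bound. ∎

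## D Proofs for Sections 4 and 5

### D.1 Proof of Proposition 4.1

*(i)* Let $x,u,y$ be corresponding rows of $W-W_\star$, $U-W_\star$ and $Y-W_\star$. Put $z=(1-\tau)u+\tau y$ and $f=y^\top\Sigma y$. Define $|u|_*^2=\mu u^\top\Sigma^{-1}u$, which is at most $|u|^2$. By (3), expectations over the next key satisfy
$$\mathbb E|x^+|^2\le|y|^2-f/3,\qquad \mathbb E|u^+|_*^2=|z|_*^2-2\tau\langle z,y\rangle+f/3.$$
Convexity gives $|z|_*^2\le(1-\tau)|u|_*^2+\tau|y|^2$. Since $\tau(u-y)=y-x$,
$$-2\tau\langle z,y\rangle=-2\tau|y|^2-2(1-\tau)\langle y-x,y\rangle\le-2\tau|y|^2+(1-\tau)(|x|^2-|y|^2).$$
Adding these estimates shows that $|x|^2+|u|_*^2$ contracts by $1-\tau$ in expectation. Hence $e_t\le2(1-\tau)^t$ and $L\le2/\tau\le6d\sqrt\kappa$.

*(ii)* Assume $L<\infty$, and follow a row $x_t$ that starts from a unit weak vector. With $x_{-1}=x_0$,
$$x_{t+1}=x_t+\eta(x_t-x_{t-1})-\theta\Sigma x_t-\theta\nu_{t+1},\qquad \nu_{t+1}=(k_{t+1}k_{t+1}^\top-\Sigma)x_t.$$
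The $\nu_t$ are martingale differences. By (3), $\nu_{t+1}$ has conditional covariance at least $(x_t^\top\Sigma x_t)\Sigma$.

Let $\mathcal F=\sum_t\mathbb E\,x_t^\top\Sigma x_t\in(0,\infty)$. Let $\mathcal G$ be the sum of squares of the impulse response of the scalar recursion $z_{t+1}=(1+\eta-\theta h)z_t-\eta z_{t-1}$. The strong coordinates start at zero, so they alone give $\mathcal F\ge\theta^2h^2p\,\mathcal G\mathcal F$. In particular $\mathcal G$ is finite. The variance formula for a stable second-order autoregression gives
$$\mathcal G=\frac{1+\eta}{(1-\eta)\theta h(2+2\eta-\theta h)}\ge\frac1{2(1-\eta)\theta h}.$$
Hence $\theta/(1-\eta)\le2/(ph)\le4$.

The increments $r_t$ of $a_t=\mathbb E\langle x_t,x_0\rangle$ satisfy $r_{t+1}=\eta r_t-\theta\mu a_t$, with $r_0=0$. Young's convolution inequality gives $\|r\|_{\ell^2}\le4\mu\|a\|_{\ell^2}$. Finally,
$$1=\sum_t(a_t^2-a_{t+1}^2)\le2\|r\|_{\ell^2}\|a\|_{\ell^2}\le8\mu\sum_t\mathbb E|x_t|^2.$$
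Averaging over the nonzero rows gives $L\ge1/(8\mu)$. ∎

### D.2 Proof of Proposition 5.1

With $r=E_{t-1}\hat k_t$ and $r_0=E_0\hat k_t$, completing the square gives
$$\|E_t-E_0\|^2-\|E_{t-1}-E_0\|^2=-\theta_t(2-\theta_t)|r|^2+2\theta_t\langle r,r_0\rangle\le\frac{2|r_0|^2}{2-\bar\theta}.$$
By (4), $\mathbb E\|E_t-E_0\|^2\le Ct\mu\|E_0\|^2/(2-\bar\theta)$. Thus $e_t\ge1/4$ for all $t\le c(2-\bar\theta)/\mu$. ∎

### D.3 Proof of Proposition 5.2

Use gains $\theta_t=\vartheta_t|k_t|^2$ with deterministic $\vartheta_t$. Let $s$ and $w$ be the expected squared norms of the strong and weak blocks of $E$. Put
$$f=hs+\mu w,\qquad c_0=\mu(d+2)/3,\qquad \Psi=w+(\mu/h)s+c_0(s+w).$$
Then $\Psi\le2(s+w)$. By (3),
$$\Psi^+\le\Psi-2\vartheta\mu(s+w)+2c_0\vartheta(3\vartheta-1)f,\qquad s^+\le(1-2\vartheta h)s+3\vartheta^2f.$$

Start a cycle with $\Psi=\Psi_0$, so that $s\le(h/\mu)\Psi_0$. First take $\lceil(6/h)\log(h/\mu)\rceil$ steps with $\vartheta=1/3$. During them $\Psi$ does not increase, and $s^+\le(1-h/3)s+\mu\Psi_0/3$. Afterwards $hs\le2\mu\Psi_0$, and hence $f\le3\mu\Psi_0$.

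End the cycle with one step at $\vartheta\mu=1/(12(d+2))$. This gives
$$\Psi^+\le\big(1-\vartheta\mu+6(d+2)(\vartheta\mu)^2\big)\Psi_0=\Big(1-\frac1{24(d+2)}\Big)\Psi_0.$$
Run $\lceil24(d+2)\log(6/\varepsilon)\rceil$ cycles, followed by the first part of one more. Then $s+w\le f/\mu\le\varepsilon\|E_0\|^2$. Each cycle has $O(d\log(2\kappa))$ steps. ∎

### D.4 Proof of Proposition 5.3

A key-only rule has $E_t=E_0\Phi_t$, where $\Phi_t$ does not depend on $E_0$. Apply Theorem 3.1 with $q$ rows. The risk is the average of the $q$ single-row risks, so some single row satisfies the same lower bound. Pad it with zero rows.

For the upper bound, run the probe gate on the $d\times d$ matrix $\Phi_t$, which is known from the keys and gains. Then $e_t\le\min\{1,\mathbb E\|\Phi_t\|^2\}$ and $\|\Phi_0\|^2=d$. By (11), $L\le Cn\log^2(16n)\log d$, with $D=d^2$. The constant gain one is also key-only, which gives the other term of the minimum. ∎

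## E Extended related work

**Gains and momentum in associative memory.** The random-query risk and the comparison of reflections with momentum come from Anonymous (2026). That paper bounds gains below one on two keys and compares prescribed rules as the keys approach collinearity. Here the infimum runs over all real causal gains, the bounds are non-asymptotic, and the number of rows governs the answer.

**Relaxation and stochastic acceleration.** Update (1) is a relaxed Kaczmarz step (Strohmer & Vershynin, 2009). Liu & Wright (2016) and Jain et al. (2018) accelerate such updates with a second iterate. Young (1954) and Fält & Giselsson (2017) obtain square-root speedups from relaxation, for consistently ordered systems and pairs of subspaces respectively. Theorem 3.2 obtains such a speedup for every Gaussian covariance, with no control over which key arrives. Proposition 4.1(ii) rests on the cap on the effective learning rate studied by Velikanov et al. (2023). Proposition 5.1 uses an energy inequality of the kind in Hassibi et al. (1996).

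**Acceleration by step sizes.** For exact gradients, Altschuler & Parrilo (2025) accelerate gradient descent with a predetermined schedule. Ma & Chen (2026), Tsai et al. (2026) and Jeong & Hong (2026) bound what such schedules can achieve, including without a known stopping time. Theorem 3.1 concerns sampled gradients of a quadratic, and allows each step size to depend on the sample and on the solution. Proposition 5.2 is a stochastic version of the occasional large step that Oymak (2021) uses for bimodal spectra.

**Geometric tools.** The bounded potential in Lemma C.1 is inspired by the use of mean width and the Steiner point in chasing nested convex bodies (Bubeck et al., 2020). The quantity $S_\star$ would be a Steiner point if $V$ were a support function. Our $V$ belongs to an online program and need not be convex, and the shift instruction compensates for this. The derivative estimate in Lemma C.2 is classical.
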